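# A sharp dimension-free error bound for randomly perturbed convex problems with application in image restoration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional $F(u)=\|u-y\|_1+R(u)-h^Tu$ on $[0,1]^n$, where $R$ is an arbitrary closed convex function. The data $y_i$ are independent, with laws that dominate $p$ times Lebesgue measure on $[0,1]$, as under random-valued impulse noise of level $p$. The vector $h$ is an independent Gaussian perturbation with standard deviation $\sigma\le1$ in each coordinate. We prove that, among all points with $F(u)\le\min F+\delta n$, the largest mean squared distance to the minimizer has expectation at most $C\sqrt{\delta/(p\sigma)}$. The constant depends on neither $n$ nor $R$. The dependence on $\delta$ and $\sigma$ is optimal, and neither source of randomness can be dropped. For regularizers with a standard smoothing and fixed $p,\sigma$, the hybrid conjugate gradient method CR with continuation then reaches accuracy $\varepsilon$ per pixel, with any fixed confidence, in $O(\varepsilon^{-3/2})$ iterations. An accelerated variant needs $O(\varepsilon^{-3/4})$ iterations. For bounded convex regularizers of finite range, the mean squared influence of the boundary decays polynomially in every lattice dimension.

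**Keywords:** Error bound, Smoothed analysis, Hybrid conjugate gradient, Impulse noise, Image restoration.

**AMS Subject Classification:** 90C25, 90C31, 60D05, 94A08.

## 1 Introduction

This paper concerns the problem

$$\min_{u\in Q}\ F(u)=\sum_{i=1}^n|u_i-y_i|+R(u)-h^Tu,\qquad Q=[0,1]^n, \tag{P}$$

where $y$ is an observed image with $n$ pixels, $R$ is a convex regularizer and $h$ is a small linear perturbation. For $h=0$ this is Nikolova's model for impulse noise [21], from which the two-phase methods [7, 8] are derived. Smooth versions of such functionals are often minimized by conjugate gradient (CG) methods [5, 18, 24]. For a smooth function $f$, these methods generate $x_{k+1}=x_k+\alpha_kd_k$ with step-lengths satisfying the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge c_2\,g_k^Td_k, \tag{1}$$

where $g_k=\nabla f(x_k)$ and $0<c_1<c_2<1$.

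Souli, Ziadi, Bencherif-Madani and Khudhur [24] combined the RMIL parameter [22] and the hSM parameter [26] in a method called CR. It uses $d_0=-g_0$ and

$$d_k=-g_k+\beta_k\Big(d_{k-1}-\frac{g_k^Td_{k-1}}{\|g_k\|^2}g_k\Big),\qquad \beta_k=\frac{\|g_k\|^2+(2\theta_k-1)g_k^Tg_{k-1}}{\|d_{k-1}\|^2}, \tag{2}$$

with $\theta_k\in[0,1]$. It restarts with $d_k=-g_k$ whenever $|g_k^Tg_{k-1}|\ge0.2\|g_k\|^2$.

The convergence theorem of [24] asserts that $\liminf\|g_k\|=0$. The restoration experiments ask for more. They stop according to function values, judge the result by a mean squared error (the PSNR), and use a few dozen iterations on $512\times512$ images. Behind this practice lies a question about the functional itself: does a nearly optimal value force a nearly optimal image, uniformly in the size of the image?

An inequality of this kind is called an error bound, and error bounds govern the speed of first-order methods [4, 23, 28]. Hoffman's theorem [15] gives one for polyhedral problems, with a constant that depends on the instance. Generic linear perturbations give quadratic growth in semialgebraic problems [13], again without a uniform constant. Smoothed analysis [25] makes the effect of random perturbations quantitative. Its estimates for the condition numbers of linear programs [14] grow with the dimension. Cortild and Cartis [10] have recently developed smoothed complexity bounds for nonlinear optimization methods.

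Results that are uniform in the size are known under structural assumptions. Aldous and Percus [2] proposed to classify random optimization problems by the exponent relating excess cost to distance from the optimum. This exponent was determined for minimal spanning trees in [1]. Caponnetto and Rakhlin [6] showed that near-minimizers of an empirical risk are close to each other for Donsker classes. Anisotropic total variation can be analysed through its level sets; see [29] for recent work. With a Gaussian linear term it becomes the zero-temperature random field Ising model. There the influence of the boundary decays exponentially in the plane [11], but persists for weak fields in three dimensions [12, 16]. The planar proof uses a comparison principle, which general convex regularizers do not have.

We show that convexity of $R$ is the only structure needed. Suppose that the $y_i$ are independent and contain random-valued impulse noise of level $p$. Suppose also that $h\sim N(0,\sigma^2I)$ is independent of $y$, with $0<\sigma\le1$. Then the minimizer $\hat u$ of (P) satisfies

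$$\mathbb E\,\sup\Big\{\frac{\|u-\hat u\|^2}{n}:\ u\in Q,\ F(u)\le F(\hat u)+\delta n\Big\}\le C\sqrt{\frac{\delta}{p\sigma}}\qquad(\delta>0), \tag{3}$$

with an absolute constant $C$. The result has the following features.

- It holds for every $n$ and every closed convex $R$, which may be nonsmooth or nonlocal and may encode constraints. The supremum is inside the expectation, so the bound covers the output of any algorithm.
- Its dependence on $\delta$ and $\sigma$ is optimal.
- For smoothable $R$ and fixed $p,\sigma$, it lowers the usual iteration bounds $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$ of smoothing methods [20] to $O(\varepsilon^{-3/2})$ for CR and $O(\varepsilon^{-3/4})$ with acceleration.
- For bounded regularizers of finite range, it shows that an image can be restored tile by tile, in any dimension.

We know of no earlier dimension-free error bound of this generality. The term $h$ is a perturbation in the sense of smoothed analysis. Without it (3) has no analogue for general $R$, and the same is true under pure salt-and-pepper noise.

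Section 2 gives the assumptions and the algorithm. Section 3 proves the error bound and the complexity estimates. Section 4 treats sharpness and image restoration, and Section 5 concludes.

## 2 The model and the algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $F=+\infty$ outside $Q$.

**Assumption 1.** *The function $R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous and finite at some point of $Q$. It does not depend on $(y,h)$.*

**Assumption 2.** *The variables $y_1,\dots,y_n,h$ are independent. For some $p,\sigma\in(0,1]$ we have $h\sim N(0,\sigma^2I)$ and $\mathbb P(y_i\in E)\ge p|E|$ for every $i$ and every Borel set $E\subset[0,1]$.*

The $y_i$ need not be identically distributed. The condition on $y$ holds for an arbitrary true image if each pixel is independently replaced by a uniform value with probability $p$. The remaining pixels may carry salt-and-pepper noise of any level.

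The next assumption is used only for the algorithm.

**Assumption 3.** *For some $A\ge1$, the function $R$ is finite and $A\sqrt n$-Lipschitz on $\mathbb R^n$. For each $\mu\in(0,1]$ a convex function $R_\mu$ is available, with $(A/\mu)$-Lipschitz gradient and $R\le R_\mu\le R+A\mu n$.*

Under Assumption 3 we define the smooth convex function

$$f_\mu(x)=\sum_{i=1}^n\sqrt{\mu^2+(x_i-y_i)^2}+R_\mu(x)-h^Tx+\frac1\mu\operatorname{dist}(x,Q)^2,\qquad x\in\mathbb R^n. \tag{4}$$

It is coercive, and its gradient is Lipschitz with constant $(A+3)/\mu$. Algorithm 1 minimizes it for decreasing $\mu$, following the homotopy smoothing scheme of [28].

**Algorithm 1.** CR with continuation.

0. Choose $u\in Q$, $\varepsilon\in(0,1]$ and $K\ge1$. Set $\kappa=(p\sigma\varepsilon)^{-1/2}$ and $\mu=1$.
1. Starting from $x_0=u$, perform $\lceil K\kappa/\mu\rceil$ iterations of CR on $f_\mu$, stopping earlier if the gradient vanishes.
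2. Replace $u$ by the projection of the last iterate onto $Q$.
3. If $\mu\le\varepsilon$, return $u$. Otherwise halve $\mu$ and go to Step 1.

In the *accelerated variant*, Step 1 consists of $\lceil K\sqrt{\kappa/\mu}\,\rceil$ iterations of Nesterov's method [19].

## 3 The error bound and the iteration complexity

### 3.1 The error bound

For fixed $y$, the function $\Phi(h)=-\min F$ is finite and convex, and every minimizer of $F$ is a subgradient of $\Phi$ at $h$. Since $\Phi$ is differentiable almost everywhere, the minimizer $\hat u$ is almost surely unique. We write

$$G(w)=F(\hat u+w)-F(\hat u)\ge0,$$

and call $w$ *feasible* if $G(w)<\infty$. The random suprema below concern jointly measurable functions that are upper semicontinuous on a compact set. On a complete probability space they are measurable and have measurable maximizers.

The proof has two main steps. A data value far from $\hat u_i$ can be moved closer without changing $\hat u$. So a displacement towards the data is likely to cross kinks of the data term, and crossing them is costly (Lemma 3). To handle displacements away from the data, we perturb $h$ so that a second minimizer appears, and apply the same estimate at both minimizers (Theorem 1). This perturbation depends on the noise, which is why Lemma 3 must control an exponential moment.

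The first lemma limits the size of the set of near-minimizers. Its left side is a version of the Wills functional; see Vitale [27].

**Lemma 1.** *Let $f$ be proper, convex and lower semicontinuous, with domain in $[0,1]^m$. Let $h\sim N(0,\tau^2I)$ and $\xi\sim N(0,I)$ be independent. Let $u(h)$ minimize $f(u)-h^Tu$, and put $G_h(v)=f(u(h)+v)-f(u(h))-h^Tv$. Then, for all $r,\lambda>0$,*

$$\mathbb E\sup_v\exp\Big(\frac{\xi^Tv}{r}-\frac{\|v\|^2}{2r^2}-\frac{G_h(v)}{\lambda r^2}\Big)\le\Big(1+\frac{\lambda}{\tau\sqrt{2\pi}}\Big)^m.$$

*Proof.* Let $\varphi_t$ be the density of $N(0,t^2I)$, and put

$$P(z)=\arg\min_u\Big\{f(u)+\frac\lambda2\|u\|^2-z^Tu\Big\}\in[0,1]^m.$$

Fix $h$, and set $t=\lambda r$ and $z=h+\lambda u(h)+t\xi$. After multiplication by $\lambda r^2$, the exponent equals $z^Tu-\frac\lambda2\|u\|^2-f(u)$ with $u=u(h)+v$, up to a term independent of $v$. So the supremum is attained at $v=P(z)-u(h)$. For this $v$,

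$$\xi-\frac vr=\frac{z-\lambda P(z)-h}{t}.$$

Since $G_h\ge0$, the supremum multiplied by $\varphi_1(\xi)$ is at most $\varphi_1(\xi-v/r)$. Changing variables from $\xi$ to $z$, we find that the expectation over $\xi$ is at most

$$\int\varphi_t\big(z-\lambda P(z)-h\big)\,dz.$$

The map $P$ does not depend on $h$. Averaging over $h$ therefore gives $\int\varphi_{\bar\tau}(z-\lambda P(z))\,dz$, where $\bar\tau^2=\tau^2+t^2$. Bound each one-dimensional factor of the integrand by its maximum over $P_i\in[0,1]$. The integral of each such maximum is $1+\lambda/(\bar\tau\sqrt{2\pi})$, and $\bar\tau\ge\tau$. □

The second lemma replaces the presence or absence of a kink by a Gaussian variable. It plays the role of the contraction principle [17], and its proof is a comparison of two experiments in the sense of Blackwell [3]. For $a>0$ let

$$\chi(t)=\frac13\min\Big\{\frac{(t-2a)_+}{a},\,1\Big\}.$$

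**Lemma 2.** *Let $0<q\le1/4$. Let $B$ and $J$ be Bernoulli variables with means $q$ and $2q$, and let $\xi$ be standard normal and independent of $J$. Let $U\ge0$ and $t$ be bounded real functions on an arbitrary set. Then, with suprema over that set,*

$$\mathbb E\sup Ue^{(q-2B)\chi(t)}\le\mathbb E\sup U\exp\Big(J\Big(\frac{2t}{a}\xi-\frac{2t^2}{a^2}\Big)\Big).$$

*Proof.* For $0\le\chi\le1/3$ we have

$$(1-q)e^{q\chi}\le\frac{1-q}{1-q\chi}\le1-q+q\chi,\qquad e^{(q-2)\chi}\le e^{-3\chi/2}\le1-\chi.$$

Hence the left side is at most

$$(1-2q)\sup U+2q\Big(\sup U\frac{1+\chi(t)}2+\sup U\frac{1-\chi(t)}2\Big).$$

The right side equals $(1-2q)\sup U+2qI$, where $I=\int\sup U\varphi_1(z-2t/a)\,dz$.

Take two points of the set, with values $(U,t)$ and $(U',t')$. Put $x=(1+\chi(t))/2$ and $x'=(1-\chi(t'))/2$. It suffices to prove that $Ux+U'x'\le I$.

Let $m=\mathbb P(\xi\le|t-t'|/a)$. Clearly $I\ge\max\{U,U'\}$. Splitting the integral at the midpoint of $2t/a$ and $2t'/a$ gives $I\ge m(U+U')$. The normal distribution function is concave on $[0,\infty)$ and $\mathbb P(0\le\xi\le1)>1/3$, so

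$$|\chi(t)-\chi(t')|\le\tfrac13\min\{|t-t'|/a,\,1\}\le m-\tfrac12.$$

Thus $x+x'\le3/4+m/2$. Also $x,x'\ge1/3>m/4$. It follows that

$$Ux+U'x'=\frac m4(U+U')+U\Big(x-\frac m4\Big)+U'\Big(x'-\frac m4\Big)\le\frac I4+\frac{3I}4=I.\qquad\square$$

We now count the coordinates in which a displacement $w$ points towards a distant data value:

$$N_a(w)=\#\{i:\ |y_i-\hat u_i|>a,\ \ \operatorname{sign}(y_i-\hat u_i)\,w_i\ge3a\}.$$

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold. Let $0<a\le1/4$, $0<\eta\le1/2$ and $\gamma>0$, and put*

$$X=\sup_w\big\{a^2N_a(w)-6\eta^2\|w\|^2-\gamma G(w)\big\}.$$

*Then*

$$\log\mathbb E\exp\Big(\frac{pX}{3a}\Big)\le\frac{24n}{\gamma\eta\sigma}. \tag{5}$$

*The same inequality holds if $h\sim N(0,\tau^2I)$ with any $\tau\ge\sigma$.*

*Proof.* If $p\gamma<2$, then (5) follows from $X\le a^2n$. Assume that $p\gamma\ge2$, and put $q=pa$.

*Step 1: the law of the distant data.* Let $s_i=\operatorname{sign}(y_i-\hat u_i)$ if $|y_i-\hat u_i|>a$, and let $s_i=0$ otherwise. For a fixed pattern $s\in\{-1,0,1\}^n$, let $u^s$ be the almost surely unique minimizer on $Q$ of

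$$F^s(u)=\sum_{s_i=0}|u_i-y_i|-s^Tu+R(u)-h^Tu.$$

It depends only on $h$ and on those $y_i$ with $s_i=0$. Moreover,

$$F(u)=F^s(u)+s^Ty+2\sum_{s_i\ne0}\big(s_i(u_i-y_i)\big)_+. \tag{6}$$

Up to a null set, the pattern equals $s$ if and only if

$$|y_i-u_i^s|\le a\ \text{ when }s_i=0,\qquad s_i(y_i-u_i^s)>a\ \text{ when }s_i\ne0. \tag{7}$$

Indeed, if the pattern is $s$, the last sum in (6) vanishes near $\hat u$. If (7) holds, it vanishes near $u^s$. Local minimizers of convex functions are global, so in either case $\hat u=u^s$.

Now condition on the pattern, on $h$, and on the $y_i$ with $s_i=0$. This determines $\hat u$. By (7), the remaining $y_i$ are independent, and each has its original law conditioned on

$$\ell_i:=s_i(y_i-\hat u_i)>a.$$

Let $\mathcal I$ be the set of indices with $s_i\ne0$ and $\hat u_i+2as_i\in[0,1]$. For $i\in\mathcal I$, the conditional law of $\ell_i$ dominates $p$ times Lebesgue measure on $(a,2a]$, a measure of mass $q$.

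On an enlarged probability space we may therefore represent $\ell_i$ as a mixture. A Bernoulli variable $B_i$ has mean $q$. If $B_i=1$, then $\ell_i$ is uniform on $(a,2a]$. If $B_i=0$, then $\ell_i=\tilde\ell_i$, where $\tilde\ell_i>a$ has the residual law. The $B_i$, the uniform variables and the $\tilde\ell_i$ are conditionally independent. For $i\notin\mathcal I$ with $s_i\ne0$, put $\tilde\ell_i=\ell_i$.

Let $\mathcal F$ be generated by the conditioning variables and all the $\tilde\ell_i$. Given $\mathcal F$, the $B_i$, $i\in\mathcal I$, are independent with mean $q$.

*Step 2: two estimates for $G$.* For feasible $w$, put $G_0(w)=F^s(\hat u+w)-F^s(\hat u)$. This function is convex and nonnegative, and $G_0(0)=0$. By (6),

$$G(w)=G_0(w)+2\sum_{s_i\ne0}(s_iw_i-\ell_i)_+.$$

Define the $\mathcal F$-measurable function

$$G_1(w)=G_0(w)+2\sum_{s_i\ne0}(s_iw_i-2\tilde\ell_i)_+.$$

Since $\ell_i\le2\tilde\ell_i$, we have $G\ge G_1$. Since $\ell_i\le2a$ when $B_i=1$, we also have $G(w)\ge6a\sum_{\mathcal I}B_i\chi(s_iw_i)$. Hence

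$$G(w)\ge\frac12G_1(w)+3a\sum_{i\in\mathcal I}B_i\chi(s_iw_i). \tag{8}$$

In the other direction,

$$G(\eta w)\le\eta G_1(w)\quad\text{if }B_i=0\text{ for every }i\in\mathcal I\text{ with }\eta|w_i|>a. \tag{9}$$

To see this, note that $G_0(\eta w)\le\eta G_0(w)$ by convexity. An index with $\eta|w_i|\le a$ contributes nothing to the sum in $G(\eta w)$. For the other indices $\ell_i=\tilde\ell_i$, and $(\eta s_iw_i-\tilde\ell_i)_+\le\eta(s_iw_i-2\tilde\ell_i)_+$ because $\eta\le1/2$.

At most $\eta^2\|w\|^2/a^2$ indices satisfy $\eta|w_i|>a$, and $1-q\ge e^{-2q}$. So, for fixed $w$, the condition in (9) has conditional probability at least

$$\exp(-2p\eta^2\|w\|^2/a). \tag{10}$$

*Step 3: reduction to Lemma 1.* For feasible $w$, every index counted by $N_a(w)$ lies in $\mathcal I$ and has $\chi(s_iw_i)=1/3$. With (8) and $p\gamma\ge2$, this gives

$$\frac{pX}{3a}\le\sup_w\Big\{\sum_{i\in\mathcal I}(q-2B_i)\chi(s_iw_i)-\frac{2p\eta^2}{a}\|w\|^2-\frac{p\gamma}{6a}G_1(w)\Big\},$$

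where $w$ ranges over feasible vectors.

Take new independent variables $J_i\sim\text{Bernoulli}(2q)$ and $\xi_i\sim N(0,1)$, $1\le i\le n$, independent of everything so far. Put

$$\Gamma(v)=\sum_{i=1}^nJ_i\big(\xi_iv_i-v_i^2/2\big).$$

Given $\mathcal F$, apply Lemma 2 to the indices in $\mathcal I$ one at a time, keeping the other variables fixed. The signs $s_i$ are absorbed by the symmetry of $\xi_i$. For $i\notin\mathcal I$, the corresponding factor of $e^\Gamma$ has mean one, so inserting it can only increase the expected supremum. We obtain

$$\mathbb Ee^{pX/(3a)}\le\mathbb E\sup_w\exp\Big(\Gamma\Big(\frac{2w}a\Big)-\frac{2p\eta^2}{a}\|w\|^2-\frac{p\gamma}{6a}G_1(w)\Big). \tag{11}$$

Define

$$Y=\sup_v\exp\Big(\Gamma\Big(\frac{2v}{\eta a}\Big)-\frac{p\gamma}{6a\eta}G(v)\Big).$$

Fix $\mathcal F,J,\xi$ and a feasible $w$. Choosing $v=\eta w$ and using (9) and (10), we see that the exponential on the right of (11) is at most $\mathbb E[Y\mid\mathcal F,J,\xi]$. This bound does not depend on $w$. Hence $\mathbb Ee^{pX/(3a)}\le\mathbb EY$.

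Finally, condition on $y$, on $J$, and on the $h_i$ with $J_i=0$. Minimizing over the coordinates with $J_i=0$ leaves a closed convex function of the others. Lemma 1 applies to it with $r=\eta a/2$ and $\lambda=24/(q\gamma\eta)$. Averaging over $J$ gives

$$\mathbb EY\le\Big(1+\frac{2q\lambda}{\sigma\sqrt{2\pi}}\Big)^n\le\exp\Big(\frac{nq\lambda}{\sigma}\Big)=\exp\Big(\frac{24n}{\gamma\eta\sigma}\Big).$$

A larger variance of $h$ only improves this last estimate. □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. There is an absolute constant $C_0$ such that, for every $\kappa>0$,*

$$\mathbb E\sup_{u\in Q}\Big\{\|u-\hat u\|^2-\kappa\big(F(u)-F(\hat u)\big)\Big\}\le\frac{C_0\,n}{\kappa p\sigma}. \tag{12}$$

*Consequently, (3) holds with $C=2\sqrt{C_0}$.*

*Proof.* Let $w=w(y,h)$ maximize $\|w\|^2-\kappa G(w)$, and put $W=\mathbb E\|w\|^2$. The left side of (12) is at most $W$. Comparison with the zero vector gives $G(w)\le\|w\|^2/\kappa$. Set

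$$b=\frac2\kappa,\qquad t^2=\frac{1080\,b^2}{p},\qquad T=\frac{bn}{p\sigma}.$$

*Step 1: a second problem.* Let $\xi\sim N(0,I)$ be independent of $(y,h)$. Put $\zeta=bw+t\xi$ and $h'=h+\zeta$. Let $\hat u'$, $G'$ and $N_a'$ be defined from the data $(y,h')$. Write

$$\Delta=\hat u'-\hat u,\qquad V=\mathbb E\|\Delta\|^2,\qquad H=\mathbb E\big[G(\Delta)+G'(-\Delta)\big]=\mathbb E\,\zeta^T\Delta.$$

Let $\mathcal D$ be the relative entropy of the law of $(y,h')$ with respect to the law of $(y,h+t\xi)$. Given $(y,h)$, the vectors $h'$ and $h+t\xi$ are Gaussian with covariance $t^2I$, and their means differ by $bw$. The chain rule and the data processing inequality give

$$\mathcal D\le\frac{b^2W}{2t^2}=\frac{pW}{2160}. \tag{13}$$

In particular, $\hat u'$ is almost surely unique.

*Step 2: the second minimizer is distant but nearly optimal.* For fixed $y$,

$$\sup_v\{2t\xi^Tv-G(v)\}=\Phi(h+2t\xi)-\Phi(h)-2t\xi^T\hat u.$$

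The vector $h+2t\xi$ has the law of $ch$, where $c=\sqrt{1+4t^2/\sigma^2}$. Since $Q=[0,1]^n$, we have $\Phi(ch)-\Phi(h)\le(c-1)\sum_i(h_i)_+$. So the expected supremum is at most $(c-1)\sigma n/\sqrt{2\pi}\le t^2n/\sigma$. Taking $v=\Delta$ yields

$$\mathbb E\,t\xi^T\Delta\le\tfrac12\mathbb EG(\Delta)+540\,bT. \tag{14}$$

Thus $H\le b\sqrt{WV}+H/2+540\,bT$, and so

$$H\le b\,(W+V+1080\,T). \tag{15}$$

In the second problem $\hat u'$ is at least as good as $\hat u+w$. This means that $\zeta^Tw-G(w)\le\zeta^T\Delta-G(\Delta)$. The left side has expectation at least $bW-W/\kappa=bW/2$. By (14), the right side has expectation at most $b\sqrt{WV}+540\,bT$. Since $\sqrt{WV}\le W/4+V$,

$$W\le4V+2160\,T. \tag{16}$$

*Step 3: every displacement points towards the data from one of its ends.* Let $a$ range over $1/4,1/8,\dots$. If $\Delta_i\ne0$, there is such an $a$ with $3a\le|\Delta_i|<6a$. Of the two numbers $\hat u_i$ and $\hat u_i'$, take one that is farthest from $y_i$. Its distance from $y_i$ is at least $|\Delta_i|/2>a$, and the move from it to the other number is directed towards $y_i$. Hence $i$ is counted by $N_a(\Delta)$ or by $N_a'(-\Delta)$. Therefore

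$$\|\Delta\|^2\le36\sum_aa^2\big(N_a(\Delta)+N_a'(-\Delta)\big). \tag{17}$$

*Step 4: summation over scales.* At scale $a$ use Lemma 3 with

$$\eta_a=\frac{a^{1/4}}{60},\qquad\gamma_a=\frac{a^{1/2}}{2880\,b}.$$

For the data $(y,h)$, combine (5) with Jensen's inequality. For the data $(y,h')$, use (5) under the law of $(y,h+t\xi)$ and the entropy inequality $\mathbb E'Z\le\mathcal D+\log\mathbb Ee^Z$. Here $\mathbb E'$ and $\mathbb E$ refer to the two laws compared in (13). Together these give

$$a^2\,\mathbb E\big[N_a(\Delta)+N_a'(-\Delta)\big]\le12\eta_a^2V+\gamma_aH+\frac{3a}{p}\Big(\mathcal D+\frac{48n}{\gamma_a\eta_a\sigma}\Big).$$

We have $\sum a=1/2$, $\sum a^{1/2}\le2$ and $\sum a^{1/4}\le5$. Inserting the last estimate in (17), we get

$$V\le\frac V4+\frac{H}{40\,b}+\frac{54\,\mathcal D}{p}+4.5\cdot10^9\,T.$$

By (13), (15) and then (16),

$$V\le\frac{11}{40}V+\frac W{20}+(4.5\cdot10^9+27)\,T\le\frac{19}{40}V+5\cdot10^9\,T.$$

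Since $V\le n$ is finite, $V\le10^{10}T$. Then (16) gives $W\le5\cdot10^{10}T$, which proves (12) with $C_0=10^{11}$.

By (12), the left side of (3) is at most $\kappa\delta+C_0/(\kappa p\sigma)$. Minimizing over $\kappa$ proves (3). □

The constant has not been optimized, and it is too large for numerical use. What matters below is that it does not depend on $n$ or $R$.

**Remark 1.** Theorem 1 is also a statement about general convex programs. Let $f$ be any proper closed convex function on $Q$, and take $R(u)=f(u)-\sum_iu_i$. Let $y_i$ be uniform with probability $p$ and zero otherwise. Up to a constant,

$$F(u)=f(u)+2\sum_i(y_i-u_i)_+-h^Tu.$$

So every convex program on the cube satisfies (3) once a random fraction $p$ of its variables receive a random soft lower bound and its linear term is perturbed.

### 3.2 The iteration complexity

**Lemma 4.** *Let $f$ have an $L$-Lipschitz gradient. For every choice of $\theta_k\in[0,1]$ and of steps satisfying (1), the iterates of CR satisfy*

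$$f(x_k)-f(x_{k+1})\ge\frac{c_1(1-c_2)}{3L}\min\{\|g_k\|^2,\|g_{k-1}\|^2\},$$

*where $g_{-1}=g_0$.*

*Proof.* As observed in [24], (2) gives $g_k^Td_k=-\|g_k\|^2$. Hence $\|d_k\|\ge\|g_k\|$. The second condition in (1) gives $\alpha_k\ge(1-c_2)\|g_k\|^2/(L\|d_k\|^2)$. By the first condition, the decrease is at least $c_1(1-c_2)\|g_k\|^4/(L\|d_k\|^2)$. This settles the case $d_k=-g_k$.

If there is no restart, then $|\beta_k|\le1.2\|g_k\|^2/\|d_{k-1}\|^2$. The two terms of $d_k$ in (2) are orthogonal, so

$$\frac{\|d_k\|^2}{\|g_k\|^4}\le\frac1{\|g_k\|^2}+\frac{1.44}{\|d_{k-1}\|^2}\le\frac{3}{\min\{\|g_k\|^2,\|g_{k-1}\|^2\}}.\qquad\square$$

**Theorem 2.** *Suppose that Assumptions 1–3 hold, and let $\omega\in(0,1)$. There are constants $K,M,M'$, depending only on $A,\omega,c_1,c_2$, with the following property. For each $\varepsilon\in(0,1]$, with probability at least $1-\omega$, Algorithm 1 and its accelerated variant return a point $u$ with*

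$$\frac{F(u)-F(\hat u)}n\le M\varepsilon,\qquad\frac{\|u-\hat u\|^2}n\le M'\sqrt{\frac{\varepsilon}{p\sigma}}.$$

*The total number of iterations is at most $8K(p\sigma)^{-1/2}\varepsilon^{-3/2}$ for CR, and at most $10K(p\sigma)^{-1/4}\varepsilon^{-3/4}$ for the accelerated variant.*

*Proof.* Constants $C_1,C_2,\dots$ depend only on $A,\omega,c_1,c_2$. Note that $\kappa\ge1$ and $1/(\kappa p\sigma)=\kappa\varepsilon$. By (12) and Markov's inequality, with probability at least $1-\omega$ we have both $\|h\|^2\le2n/\omega$ and

$$\|u-\hat u\|^2\le\kappa\big(F(u)-F(\hat u)\big)+\frac{2C_0}{\omega}\kappa\varepsilon n\qquad\text{for all }u\in Q. \tag{18}$$

We work on this event.

The expression in (P), viewed on all of $\mathbb R^n$, is Lipschitz with constant $\Lambda\sqrt n$, where $\Lambda=A+1+\sqrt{2/\omega}$. Put $M=A+2+\Lambda^2/2$. Let $\Pi$ be the projection onto $Q$, and write $e(x)=f_\mu(x)-f_\mu(\hat u)$. On $Q$ we have $F\le f_\mu\le F+(A+1)\mu n$. Applying $\Lambda\sqrt n\,z\le z^2/(2\mu)+\mu\Lambda^2n/2$ with $z=\|x-\Pi x\|$, we obtain

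$$F(\Pi x)-F(\hat u)+\frac{\|x-\Pi x\|^2}{2\mu}\le e(x)+(M-1)\mu n. \tag{19}$$

We show by induction that the stage with parameter $\mu$ ends with $F(u)-F(\hat u)\le M\mu n$. Each stage starts with a gap of at most $2M\mu n$. For the first stage this holds because $\Lambda\le2M$. Hence $e(x_0)\le3M\mu n$. Since $\varepsilon/2<\mu\le1$, (18) and (19) imply

$$\|x-\hat u\|^2\le C_1\kappa\mu n\qquad\text{whenever }f_\mu(x)\le f_\mu(x_0). \tag{20}$$

By (19), it suffices to reach $e(x_k)\le\mu n$.

The values of $f_\mu$ decrease along CR, and convexity gives $e(x_k)\le\|g_k\|\,\|x_k-\hat u\|$. As long as $e(x_k)>\mu n$, (20) shows that $\|g_k\|^2$ and $\|g_{k-1}\|^2$ are at least $\mu n/(C_1\kappa)$. By Lemma 4, each such iteration lowers $f_\mu$ by at least $\mu^2n/(C_2\kappa)$. So there are at most $3MC_2\kappa/\mu$ such iterations.

For a convex function with $L$-Lipschitz gradient and minimizer $x^*$, Nesterov's method satisfies $f(x_k)-f(x^*)\le4L\|x_0-x^*\|^2/k^2$ [19]. Both $x_0$ and the minimizer of $f_\mu$ satisfy (20). Hence $e(x_k)\le C_3\kappa n/k^2$, which is at most $\mu n$ when $k\ge\sqrt{C_3\kappa/\mu}$.

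A sufficiently large $K$ completes the induction in both cases. The last stage has $\mu\le\varepsilon$, and the distance estimate follows from (18). The iteration counts are geometric sums over $\mu=1,1/2,\dots$, with $\mu>\varepsilon/2$. □

Without Theorem 1, the right side of (20) would be of order $n$, and the same argument would give the usual counts $O(\varepsilon^{-2})$ and $O(\varepsilon^{-1})$. The improvement concerns accuracies $\varepsilon$ that are small compared with $p\sigma$.

## 4 Examples

We first show that the exponent in (3) is optimal and that the hypotheses are needed.

**Proposition 1.** *Let $D(\delta)$ denote the left side of (3).*

*(a) There are instances satisfying Assumptions 1–3 with $p=1$ and $A=1$ such that $\liminf_{n\to\infty}D(\delta)\ge\frac17\sqrt{\delta/\sigma}$ for $0<\delta\le\sigma\le1$.*

*(b) No bound on $D(\delta)$ that is uniform in $n$ and $R$ tends to zero with $\delta$ if any one of the following changes is made: $h=0$; the noise is pure salt-and-pepper; $R$ is allowed to be nonconvex.*

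*Proof.* (a) Take $R(u)=\sum_iu_i$ and uniform $y_i$. The $i$-th term of $F$ is

$$y_i+2(u_i-y_i)_+-h_iu_i.$$

When $0<|h_i|\le1$, its minimizer is an endpoint of $[0,y_i]$, and moving to the other endpoint costs $|h_i|y_i$. Put $x=\sqrt{\delta/\sigma}\le1$, and make this move in every coordinate with $|h_i|\le\sigma x$. The probability of this condition lies between $0.48x$ and $0.8x$. By the law of large numbers, the cost per coordinate has a limit of at most $0.8\sigma x^2<\delta$. The mean squared displacement has a limit of at least $0.16x$.

(b) For $h=0$, take uniform $y_i$ and $R(u)=(1-\delta)\sum_iu_i$ with $0<\delta<1$. The unique minimizer is $y$, while $F(0)-F(y)\le\delta n$. Hence $D(\delta)\ge1/3$.

For salt-and-pepper noise, let the true image be half black and half white, and corrupt it symmetrically at any level. Let $R$ be zero on constant images and $+\infty$ elsewhere. Then $F$ is affine on the segment from $0$ to $\mathbf 1=(1,\dots,1)$, and

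$$F(\mathbf 1)-F(0)=\sum_i(1-2y_i-h_i).$$

This variable has mean zero and variance at most $2n$. Hence $D(\delta)\to1$ as $n\to\infty$, for every $\delta>0$.

For nonconvex $R$, take uniform $y_i$, and let $R$ be zero on $\{0,\mathbf 1\}$ and $+\infty$ elsewhere. The same formula gives the same conclusion. □

### 4.1 Image restoration problems

Many regularizers have the form $R(u)=\sum_{j=1}^m\|K_ju\|$, with $m\le An$ and $\|\sum_jK_j^TK_j\|\le A$. Examples are isotropic and anisotropic total variation, vectorial total variation, norms of second differences, and tight frame penalties of bounded redundancy. The edge-preserving smoothing

$$R_\mu(u)=\sum_{j=1}^m\sqrt{\mu^2+\|K_ju\|^2}$$

satisfies Assumption 3. So Theorem 2 applies with constants independent of the image and of its size. For colour images, Assumption 2 requires the channels to be corrupted independently.

Theorem 1 also limits how far information travels in a restored image. Consider images on $\mathbb Z^d$ with $c$ channels and a regularizer $\sum_vR_v$. Suppose that each $R_v$ is convex and continuous, depends only on the window of radius $r_0$ around $v$, and takes values in $[0,A]$ on images with values in $[0,1]$.

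Let $\Omega$ be a cube of side $S$. Let $F^0$ consist of the data and linear terms in $\Omega$, together with those $R_v$ whose windows lie in $\Omega$. Let $\hat u^0$ be its minimizer. A *boundary condition* $\psi$ assigns values in $[0,1]^c$ to the pixels outside $\Omega$. The functional $F^\psi$ is obtained from $F^0$ by adding the other $R_v$ whose windows meet $\Omega$, with these outside values fixed.

**Corollary 1.** *In this setting, suppose that Assumption 2 holds in $\Omega$. Then*

$$\mathbb E\,\sup_\psi\ \sup_{u\in\arg\min F^\psi}\frac{\|u-\hat u^0\|^2}{S^d}\le\frac{C'}{\sqrt{p\sigma S}},$$

*where $C'$ depends only on $d,c,r_0$ and $A$.*

*Proof.* At most $C(d,r_0)S^{d-1}$ terms are added, so $0\le F^\psi-F^0\le AC(d,r_0)S^{d-1}$. Every minimizer of $F^\psi$ is therefore within this amount of being optimal for $F^0$. Apply (3) to $F^0$ with $n=cS^d$ and $\delta=AC(d,r_0)/(cS)$. □

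The boundary condition may depend on the noise. In particular, it may come from the minimizer for a larger image. So if an image is cut into tiles of side $S$ and each tile is restored separately, the result differs from the global minimizer by $O((p\sigma S)^{-1/2})$ in expected mean square, whatever the size of the image.

## 5 Conclusion

Under random-valued impulse noise and a Gaussian linear perturbation, the $\ell_1$ restoration functional satisfies an error bound that depends on neither the number of pixels nor the convex regularizer. Its dependence on the accuracy and on the size of the perturbation is optimal. For smoothable regularizers it gives size-independent guarantees on the image computed by CR with continuation, and it improves the usual iteration exponents. For bounded regularizers of finite range it gives locality in every dimension.

We have not determined the optimal dependence on $p$, and we do not claim that the iteration exponents are optimal. By Proposition 1, a corresponding result for pure salt-and-pepper noise, or for $h=0$, must use further properties of the regularizer.
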